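# Many learners, any step size: Stochastic policy gradient converges to sink equilibria in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of independent softmax policy gradient learners in finite discounted stochastic games, with sampled gradients and *arbitrary* constant learning rates. Assuming nonnegative rewards with positive means, exploring starts and no ties, the joint policy almost surely settles on a sink equilibrium and approaches each of its profiles infinitely often. Every sink equilibrium is selected with positive probability. Consequently, the algorithm converges almost surely if and only if the game is weakly acyclic. The limit is then a Markov perfect equilibrium, and the last iterate approaches it at rate $t^{-1+o(1)}$. This covers Markov decision processes, Markov potential games and self-play in zero-sum games of perfect information. The proof replaces the missing objective function by a conserved volume.

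## 1 Introduction

Policy gradient with on-policy sampling [17] has no explicit exploration mechanism. Mei et al. [14] showed that in a stochastic bandit it needs none: the softmax gradient bandit algorithm finds the best arm almost surely, whatever constant learning rate is used. Robertson et al. [16] extended this to finite-horizon Markov decision processes (MDPs), and the effect of the learning rate on regret is studied in [3, 12].

These results concern one learner in a fixed environment. In self-play and multi-agent reinforcement learning, however, each learner's environment consists of other learners. There is then no best action and no common objective, so it is unclear even what the algorithm should converge to. We answer this question for general-sum games with any number of players:

> *For any constant learning rates, independent stochastic policy gradient almost surely settles on a sink equilibrium of the game, and every sink equilibrium is a possible outcome.*

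A sink equilibrium is a minimal nonempty set of deterministic joint policies that is closed under profitable one-state deviations. The notion goes back to Goemans et al. [9], and Papadimitriou and Piliouras [15] proposed it as a description of the outcome of learning. Biggar and Papadimitriou [4] showed that the attractors of the replicator dynamic are not in one-to-one correspondence with sink equilibria. We show that for the limit sets of plain sampled policy gradient, the correspondence is exact.

Earlier global guarantees need more structure or a purpose-built algorithm. Softmax gradient play converges in Markov potential games given exact gradients, a small learning rate and isolated stationary points [19]. Exponential weights with bandit feedback converges in potential games given a suitable exploration schedule [6]. The methods of [1, 13] handle weakly acyclic games by explicit experimentation. For continuous-time regularized learning, noise pushes play toward pure strategies, and the stochastically asymptotically stable faces are those closed under better replies [5].

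There are three obstacles. **(1)** The elimination argument of [14] needs a fixed ranking of the actions, whereas here the ranking may change infinitely often. **(2)** The exact gradient flow has different limit sets from the algorithm, so stochastic approximation does not help. **(3)** Some learners might keep cycling quickly while others freeze. The slow learners would then see only averaged payoffs and could miss a profitable deviation forever.

We overcome these through two findings.

- **(i)** Near deterministic policies, the dynamics preserve a volume whose density involves $\det(I-\gamma P_\pi)^2$. This makes it unlikely that two decisions are ever unresolved at the same time.
- **(ii)** As a result, all exploration probabilities in the system repeatedly become comparable. From such a state, any path of profitable deviations is followed with probability bounded away from zero.

## 2 Setting and Background

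A stochastic game has players $i\in[N]$, finitely many states $s$, finite action sets, a transition kernel, a discount $\gamma\in[0,1)$ and an initial distribution $\mu$. Rewards may be random and lie in $[0,R_{\max}]$. For a stationary joint policy $\pi$, let $P_\pi$ be the state transition matrix and let $V^i_\pi,Q^i_\pi$ be the value functions of player $i$. Put
$$J^i(\pi)=(1-\gamma)\mu^\top V^i_\pi,\qquad d_\pi^\top=(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1}.$$

A *unit* is a pair $j=(i,s)$ at which player $i$ has $K_j\ge2$ actions. It has logits $\theta^j\in\mathbb R^{K_j}$ and policy $\pi^j=\mathrm{softmax}(\theta^j)$. Let $K=\max_jK_j$ and $D=\sum_j(K_j-1)$. A *profile* $a=(a^j)_j$ picks one action per unit, and is identified with a deterministic joint policy. We write $\pi(a)=\prod_j\pi^j(a^j)$.

**The policy gradient algorithm.** Each player uses the unbiased random-horizon estimator of [18], and sees only the states and its own actions and rewards.

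> **Algorithm 1** (independent stochastic policy gradient)
>
> **Input:** logits $\theta_0$ and learning rates $\eta_i>0$. For $t=0,1,\dots$:
> 1. Draw independent $T_1,T_2$ with $\Pr(T_1\ge k)=\gamma^k$ and $\Pr(T_2\ge k)=\gamma^{k/2}$.
> 2. Starting from $\mu$, play $\pi_t$ at steps $0,\dots,T_1+T_2$. Let $s$ be the state and $b^i$ the action of player $i$ at step $T_1$.
> 3. Let $\hat Q^i=\sum_{k=0}^{T_2}\gamma^{k/2}\cdot(\text{reward of } i \text{ at step } T_1+k)$.
> 4. Set $\theta^{(i,s)}_{t+1}=\theta^{(i,s)}_t+\eta_i\hat Q^i\,(\mathbf 1_{b^i}-\pi_t^{(i,s)})$, and leave the other states unchanged.

With one state and $\gamma=0$, each player runs the gradient bandit algorithm of [14] in a normal-form game.

**Sink equilibria.** Two profiles are *adjacent* if they differ in exactly one unit $(i,s)$. The *improvement graph* has an edge $a\to a'$ if $a,a'$ are adjacent and $J^i(a')>J^i(a)$. A *sink* is a strongly connected component with no outgoing edge. The game is *weakly acyclic* if every sink is a single profile.

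**Known results on the algorithm.** The bandit analyses use two facts that remain available here: the logit sum of a unit is conserved, and the noise in a logit is proportional to the probability of its action [3, 12, 14]. They also use the positive drift of the optimal logit, which has no counterpart in a game.

## 3 Asymptotic Global Convergence of Independent Policy Gradient

The following assumptions hold throughout.

**Assumption 1.** All mean rewards are positive, and $\mu(s)>0$ for all $s$.

**Assumption 2** (No ties). If $a,a'$ differ only in unit $(i,s)$, then $J^i(a)\ne J^i(a')$.

**Remark 1.** Any bounded rewards can be made positive by adding a constant, which does not change the improvement graph. Assumption 2 holds for Lebesgue-almost every table of mean rewards.

The proofs use the game only through the next proposition. Let $\omega(\pi)=\det(I-\gamma P_\pi)^2$.

**Proposition 1.** *Algorithm 1 is equivalent to drawing a profile $a_t\sim\pi_t$ and setting*
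$$\theta^j_{t+1}=\theta^j_t+R^j_t\,(\mathbf 1_{a^j_t}-\pi^j_t)\quad\text{for every unit } j,\tag{1}$$
*where, for some constants $B,\epsilon_0>0$:*

- **(P1)** *$R_t^j\in[0,B]$. The conditional law of $R_t$ depends only on $(a_t,\pi_t)$, and is Lipschitz in $\pi_t$ in total variation.*
- **(P2)** *The conditional means satisfy $\bar R^j(a,\pi)\ge2\epsilon_0$.*
- **(P3)** *For an edge $a^-\to a^+$ at unit $j$, put $\Delta(\pi)=\bar R^j(a^+,\pi)-\bar R^j(a^-,\pi)$. Then $\omega(\pi)\Delta(\pi)$ is a positive constant on the segment of mixtures of $a^-$ and $a^+$.*

Complete proofs are in the appendix. Constants may depend on the game and the learning rates, but never on $\theta_0$.

### 3.1 Failure Mode of Exact Gradients

Consider matching pennies with rewards $1$ and $2$, and let $x,y$ be the two players' logit differences. The exact gradient flow is
$$\dot x=\frac{\tanh(y/2)}{2\cosh^2(x/2)},\qquad \dot y=-\frac{\tanh(x/2)}{2\cosh^2(y/2)}.$$
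It conserves $\cosh x+\cosh y$, so both players stay mixed and cycle at a fixed speed. We must show that sampling destroys every such pattern, in every subgame.

### 3.2 Stochastic Gradient Automatically Separates Time Scales

Order the logits of a unit as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$, breaking ties by a fixed rule. The action of rank $k\ge2$ has *gap* $g_k=\theta_{(1)}-\theta_{(k)}$ and *level*
$$\ell_k=(k-1)g_k-\sum_{2\le l<k}g_l=\sum_l\theta_{(l)}-k\theta_{(k)}-\sum_{l>k}\theta_{(l)}.\tag{2}$$
Levels increase with rank. Since the logit sum is conserved, a level is unaffected by competition among the actions ranked above it.

Sort the levels of all units as $0\le L_1\le\dots\le L_D$, and put $L_{D+1}=\infty$. Then $L_1$ is the smallest gap. The *leader* is the profile of top-ranked actions. The *runner-up* is obtained from it by substituting the action with the smallest gap.

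Fix any $\beta\in(0,1/K]$, on which constants may also depend. Define a hitting time, a cost rate and a cost by
$$\tau_H=\inf\{t:L_1(\theta_t)\ge H\},\qquad c(\theta)=e^{-(1-\beta)L_1(\theta)},\qquad\mathcal C(T)=\sum_{t<T}c(\theta_t).$$

**Lemma 1** (High levels move slowly). *Each level changes by at most a constant $C_0$ per round, and*
$$\mathbb E_t|L_k(\theta_{t+1})-L_k(\theta_t)|\le Ce^{-\beta L_k(\theta_t)}c(\theta_t).$$
*Hence, up to a stopping time $T$:*

- *the expected total variation of $L_k\vee H$ is at most $Ce^{-\beta H}\mathbb E\,\mathcal C(T)$;*
- *the probability that $L_k$ moves by $1$ from its initial value is at most $Ce^{-\beta L_k(\theta_0)}\mathbb E\,\mathcal C(T)$.*

**Discussion.** Our aim is the bound $\mathbb E\,\mathcal C(\tau_H)\le Ce^{\beta H}$. By Lemma 1, it says that the low levels catch up before the high levels can move away.

### 3.3 Warm up: One Undecided Unit

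When $L_2$ is far above $L_1$, the system behaves like a two-armed bandit.

**Lemma 2** (Crossing an edge). *There are constants $W_0,\kappa,C>0$ with the following property. Suppose $L_1(\theta_0)<H\le L_2(\theta_0)-W_0$. Let $a^-\to a^+$ be the edge joining the leader and the runner-up. At the unit where they differ, let $x_t$ be the logit of the action of $a^+$ minus that of $a^-$. Let $T$ be the first time that $L_1\ge H$ or that $L_2$ has moved by $1$. Then:*

- **(a)** *$\mathbb E\,\mathcal C(T)\le Ce^{\beta H}$.*
- **(b)** *The logits of the actions not used by $a^\pm$ have expected total variation at most $Ce^{-\beta(L_2(\theta_0)-H)}$ up to $T$. With probability at least $3/4$, we have $T=\tau_H$ and each of $L_2,\dots,L_D$ moves by less than $1$.*
- **(c)** *$e^{-\kappa x_t}$ is a supermartingale up to $T$. Thus $\Pr(x_T\le-H)\le e^{-\kappa(H+x_0)}$.*

**Proof sketch.** The drift of $x_t$ is positive, and both the drift and the variance have order $e^{-|x_t|}$. This is the comparison of progress and noise made for two arms in [3, 14].

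**Lemma 3.** *For every $w>0$ and $H\ge0$, the first time $T$ at which $L_1\ge H$ or $L_2<H-w$ satisfies $\mathbb E\,\mathcal C(T)\le C_we^{\beta H}$.*

### 3.4 Global Asymptotic Convergence for All Games

The remaining danger is that $L_2$ falls, so that two decisions become unresolved together. For $2\le m\le D$ and $X,Y\ge1$, define
$$U_h(\theta)=\Pr\nolimits_\theta\big(L_2\le h-Y\text{ occurs strictly before }L_m\ge h+X\big).$$

**Lemma 4** (Collapse is unlikely). *Fix $m$ and $w>0$. There are $p,C_1>0$ such that, for all $X,Y\ge1$, the following holds once $h$ and $L_{m+1}(\theta_0)-h$ are large enough. If $L_1(\theta_0),\dots,L_m(\theta_0)\in[h-w,h+w]$, then there are a stopping time $\sigma\le e^h$ and an event $E$ determined by time $\sigma$ such that*
$$\min_{t\le\sigma}L_1(\theta_t)\ge h-C_1,\qquad\Pr(E)\ge p,\qquad\mathbb E[U_h(\theta_\sigma);E]\le C_1e^{DX-Y/6}.$$

**Proof sketch.** Near each profile, the rescaled gaps converge to a jump process that preserves an explicit volume. By (P3), the volume entering an edge at one end equals the volume leaving it at the other. The flux into the region where two levels are low is exponentially small. An energy inequality turns this into a bound on the average of $U_h$, and the event $E$ supplies the averaging.

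An induction on the number of comparable levels then gives the main estimate.

**Lemma 5.** *There are $C,\lambda>0$ such that, for all $\theta_0$ and all $H,y\ge0$,*
$$\mathbb E\,\mathcal C(\tau_H)\le Ce^{\beta H},\qquad\Pr\Big(\inf_tL_2(\theta_t)\le L_2(\theta_0)-y\Big)\le Ce^{-\lambda y}.$$

**Theorem 1.** *Run Algorithm 1 with any $\theta_0$ and any constants $\eta_i>0$. Almost surely there is a sink $\Sigma$ such that:*

- **(a)** *every limit point of $(\pi_t)$ is a profile of $\Sigma$ or a mixture of two adjacent profiles of $\Sigma$;*
- **(b)** *every profile of $\Sigma$ is a limit point of $(\pi_t)$.*

*Moreover, each sink occurs as $\Sigma$ with positive probability.*

**Proof sketch.** By Lemmas 1 and 5, with probability at least $1/2$ all levels are within a constant of $H$ at time $\tau_H$. A bounded number of lucky draws then starts any chosen improvement, and Lemma 2 completes it. So the leader reaches a sink. To leave the sink, it must cross an edge backward or suffer a collapse of $L_2$. The probability that either ever happens is exponentially small in $H$.

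**Discussion.** The conserved volume is already visible in the exact gradient flow. Let $Z_j=\sum_be^{\theta^j(b)}$. On a plane of constant logit sum, direct differentiation gives $\operatorname{div}(Z_j^2\nabla\pi^j(b))=0$. Also, $J^i$ is a ratio of two functions affine in $\pi^j$, with denominator $\det(I-\gamma P_\pi)$. Hence the flow preserves $\omega(\pi)\prod_jZ_j^2\,d\theta$. Appendix B shows that this property survives large random steps near the boundary.

### 3.5 Asymptotic Rate of Convergence

**Theorem 2.**

- **(a)** *Almost surely, $1-\pi_t(\Sigma)\le t^{-1/2+o(1)}$. When $\Sigma=\{a^*\}$, we have $1-\pi_t(a^*)\le t^{-1+o(1)}$.*
- **(b)** *For every $\alpha\in(0,1)$ there is $C$ such that, for all $\theta_0$ and $T\ge1$,*
$$\mathbb E\sum_{t<T}\big(1-\max_a\pi_t(a)\big)^\alpha\le CT^{1-\alpha}.$$

The exponent $1$ in (a) is optimal, by the argument of [14, Lemma 2]: if $1-\pi_t(a^*)$ were summable, the logits would stay bounded. Part (b) shows that play is nearly deterministic at most times, even when every equilibrium is mixed.

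## 4 Case Studies

**Corollary 1.** *For any $\theta_0$ and any constant learning rates, $\pi_t$ converges almost surely if and only if the game is weakly acyclic. Almost surely on the event of convergence, the limit is a deterministic Markov perfect equilibrium.*

*Proof.* By Theorem 1, $\pi_t$ converges exactly when $\Sigma$ is a singleton, and every sink has positive probability. By (3) below, the edges leaving a profile are its one-state deviations with positive advantage. A singleton sink therefore satisfies each player's Bellman optimality equation. ∎

The following games are weakly acyclic, so Corollary 1 and the $t^{-1+o(1)}$ rate apply to them.

**Discounted MDPs and Markov potential games.** Every edge increases the potential, so there are no cycles. With one player, the limit is the optimal policy.

**Self-play with perfect information.** Consider a two-player constant-sum game in which only one player moves at each state. Strategy iteration [10] gives a path to equilibrium. Let player 2 follow edges until it best responds, let player 1 follow one edge, and repeat. By monotonicity of the Bellman operator, each such round increases the value vector that player 1 guarantees, strictly in some state. So the path ends at an equilibrium, and self-play converges almost surely to minimax-optimal policies.

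**Most normal-form games with a pure equilibrium.** Johnston et al. [11, Theorem 1] give constants $c,\delta>0$ with the following property. If $K\le\delta\sqrt{N/\log N}$, then all but an $e^{-cN}$ fraction of the ordinal games that have no ties and have a pure equilibrium are weakly acyclic. Gradient bandit learners converge in every one of these weakly acyclic games.

## 5 Conclusions and Future Directions

The exploration supplied by constant learning rates is strong enough to determine the outcome of multi-agent learning. The possible outcomes are the sink equilibria, so they depend only on the signs of one-state payoff differences. It remains open how the learning rates affect the probabilities of the different sinks, and how long it takes to select one.

**Limitations:** The constants come from compactness arguments and may be very large. We treat tabular policies, nonnegative rewards without baselines, exploring starts and games without ties. The estimator updates one state per episode. Unbounded whole-trajectory estimators are not covered.

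## A Asymptotic Convergence

### Proof of Proposition 1

Draw $a_t\sim\pi_t$ in advance. Use it at step $T_1$, and use fresh draws at the other steps. Put $R_t^{(i,s)}=\eta_i\hat Q^i\,\mathbb I\{\text{the state at step }T_1\text{ is }s\}$. Then (1) holds with $B=\max_i\eta_iR_{\max}/(1-\sqrt\gamma)$.

Episodes have finite expected length, so coupling them step by step gives (P1). Writing $a(s)$ for the joint action of $a$ at $s$, we have
$$\bar R^{(i,s)}(a,\pi)=\eta_i\,d_\pi(s)\,Q^i_\pi(s,a(s)).$$
Assumption 1 now gives (P2).

Let $\pi_p=(1-p)a^-+pa^+$, where $a^\pm$ differ at $(i,s)$. Differentiating the Bellman equation gives
$$\tfrac{d}{dp}J^i(\pi_p)=d_{\pi_p}(s)\big[Q^i_{\pi_p}(s,a^+(s))-Q^i_{\pi_p}(s,a^-(s))\big]=\Delta(\pi_p)/\eta_i.\tag{3}$$
Only row $s$ of the Bellman system depends on $p$, and it does so affinely. By Cramer's rule, $J^i(\pi_p)=n(p)/\det(I-\gamma P_{\pi_p})$, where both numerator and denominator are affine in $p$ (compare the line theorem of [7]). The derivative of such a ratio, multiplied by the squared denominator, is constant. The constant is positive because $J^i(a^+)>J^i(a^-)$. ∎

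From now on we use only (1) and (P1)–(P3). We may assume $D\ge2$, by adding a separate two-armed unit with fixed, distinct, positive rewards. Note that (P2) implies $R^j_t\ge\epsilon_0$ with conditional probability at least $\epsilon_0/B$.

We record three facts about levels. By (2), $g_k\le\ell_k\le(k-1)g_k-(k-2)\ell_2$ and $g_3=(\ell_2+\ell_3)/2$. So an action with gap $g$ and level $\ell$ satisfies
$$\beta\ell+(1-\beta)L_1\le g\le\ell.\tag{4}$$
If neither the leader nor the runner-up uses this action, then also
$$\ell\ge L_2,\qquad g\ge(L_1+L_2)/2.\tag{5}$$
Finally, drawing the leader raises no non-leading logit and lowers no leading one. Hence
$$\text{no gap and no level decreases when the leader is drawn.}\tag{6}$$

### Proof of Lemma 1

A logit moves by at most $B$, and its expected absolute move is at most $2B$ times the probability of its action.

If every entry of a vector moves by at most $B$, an order statistic moves by at most the largest move among the entries that started within $2B$ of it. So the expected move of $\theta_{(l)}$ is at most $Ce^{-g_l}$. By the last expression in (2) and by (4), the expected move of $\ell_k$ is at most $Ce^{-g_k}\le Ce^{-\beta\ell_k}c(\theta)$. The same fact about order statistics transfers this bound to $L_k$.

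The quantity $L_k\vee H$ can move only when $L_k\ge H-C_0$, which gives the variation bound. For the last claim, take $H=L_k(\theta_0)-1$ and apply Markov's inequality. ∎

### Proof of Lemma 2

Before $T$ we have $L_2-L_1\ge W_0-1$. Steps are bounded, so for large $W_0$ the leader and runner-up remain $a^\pm$, and $L_1=|x_t|$, through time $T$.

By (5), the probability $q$ of drawing any other profile is at most $Ce^{-W_0/2}e^{-|x_t|}$. Let $\pi_\pm$ be the probabilities of the two competing actions, so that $\pi_+\pi_-\ge e^{-|x_t|}/K^2$. The policy is within $O(q)$ of a mixture $\bar\pi$ of $a^\pm$. Put $\zeta=x_{t+1}-x_t$. For large $W_0$, (P1) and (P3) give
$$\mathbb E_t\zeta=2\pi_+\pi_-\Delta(\bar\pi)+O(q)\ge c_1e^{-|x_t|},\qquad\mathbb E_t\zeta^2\le Ce^{-|x_t|},\qquad|\zeta|\le2B,\tag{7}$$
with $c_1>0$. Taylor's theorem gives (c) for all small $\kappa$.

For an integer $k$, let $\Phi(x)=1/(1+e^{-\kappa(x-k)})$. Since $|\Phi''|\le\kappa\Phi'$, (7) shows that for small $\kappa$ the drift of $\Phi(x_t)$ is at least $\frac{c_1}2\Phi'(x_t)e^{-|x_t|}$. As $\Phi$ is bounded,
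$$\mathbb E\sum_{t<T}e^{-|x_t|}\,\mathbb I\{k\le x_t<k+1\}\le C.$$
Multiply by $e^{\beta(|k|+1)}$ and sum over $|k|\le H+1$ to obtain (a).

By (4) and (5), an action not used by $a^\pm$ has probability at most $e^{-\beta L_2}c(\theta)$. With (a), this gives the variation bound in (b). By (2), the levels $L_2,\dots,L_D$ are Lipschitz functions of those logits. Enlarging $W_0$ and applying Markov's inequality completes (b). ∎

### Proof of Lemma 3

It suffices to describe an attempt of expected cost $O(e^{\beta H})$ that reaches $\tau_H$ with probability bounded below. We then repeat it until $T$.

Start from a state with $L_2\ge H-w$. If necessary, use Lemma 2 to reach $L_1\ge H-w-W_0$, which succeeds with probability at least $3/4$. On success, wait $n=\lceil C'e^H\rceil$ rounds, giving up if a profile other than the leader is drawn. By (6), the wait costs $O(e^{\beta H})$.

In each round of the wait, the leader has probability at least $p_0=\exp(-De^{w+W_0-H})$. Generate the draws from independent uniform variables, so that a value below $p_0$ selects the leader. With probability $p_0^n$, which is bounded below, all $n$ variables are below $p_0$.

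Condition on this event. A gap of unit $j$ that is below $H$ grows by at least $R^j_te^{-H}/K$ per round. By (P2) and Azuma's inequality, for large $C'$ every unit collects reward at least $\epsilon_0n$ with probability at least $1/2$. For large $C'$, all gaps then reach $H$. ∎

Lemma 4 is proved in Appendix B, which uses only the results above.

### Proof of Lemma 5

We prove the following statement by induction on $m=2,\dots,D+1$.

**Claim $(\mathrm C_m)$.** *There are $W,C,\lambda>0$ with the following property. Let $H\ge0$ and $L_m(\theta_0)\ge H+W$. Let $T$ be the first time that $L_1\ge H$ or that $L_m$ has moved by $1$. Then $\mathbb E\,\mathcal C(T)\le Ce^{\beta H}$ and*
$$\Pr\Big(\min_{t\le T}L_2(\theta_t)\le(L_2(\theta_0)\wedge H)-y\Big)\le Ce^{-\lambda y}\qquad(y\ge0).$$

For $m=D+1$ we have $T=\tau_H$, and letting $H\to\infty$ in the second bound gives the lemma. The case $m=2$ follows from Lemma 2. Assume $(\mathrm C_m)$ for some $m\le D$.

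**Step 1: an epoch with positive drift.** We find constants $W',Y_0,C$ with the following property. If $h=L_2(\theta_0)$ and $L_{m+1}(\theta_0)\ge h+W'$, then some stopping time $S$ satisfies
$$\min_{t\le S}L_2(\theta_t)\ge h-Y_0,\qquad\mathbb E\big[(L_2(\theta_S)-h)\wedge Y_0\big]\ge1,\qquad\mathbb E\,\mathcal C(S)\le Ce^{\beta h}.\tag{8}$$

An *$(x,Y)$-run* continues until $L_1\ge h+x$ or $L_2\le h-2Y$. In the second case we say that it *falls*. By Lemma 3, its expected cost is at most $C_{x,Y}e^{\beta h}$.

Suppose the run is at a state with $L_m\ge h+X$ and $L_2\ge h-Y-C_0$, where $X\ge x+W$. Apply $(\mathrm C_m)$ with $H=h+x$, and use Lemma 1 to bound the probability that $L_m$ moves by $1$ first. From that state,
$$\Pr(\text{fall})\le Ce^{-\lambda Y}+Ce^{-\beta(X-x)}.\tag{9}$$

*First case: $L_m(\theta_0)\ge h+W_1$.* Use a $(2,Y_1)$-run. By (9), the expected gain in $L_2$, truncated at $2$, is at least
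$$2-C(2+2Y_1+C_0)\big(e^{-\lambda Y_1}+e^{-\beta(W_1-2)}\big).$$
Choose $Y_1$, and then $W_1$, to make this at least $1$.

*Second case: $L_m(\theta_0)<h+W_1$ and $h\ge h_0$.* Perform three stages, stopping if either of the first two fails.

1. If $L_1<h-W_0$, apply Lemma 2 with $H=h-W_0$. Success is the event in part (b).
2. Apply Lemma 4 with $w=\max(W_0,W_1+1)$. Success is the event $E$.
3. Perform an $(x,Y)$-run.

The first two stages have expected cost $O(e^{\beta h})$. They both succeed with probability at least $p/2$, and they lower $L_2$ by at most a constant $C_2$. Neither $p$ nor $C_2$ depends on $x$ or $Y$.

Put $x=2(C_2+2)/p$ and $X=Y/(12D)$. A fall requires either the event defining $U_h$, or a visit to a state covered by (9) followed by a fall. So a fall has probability at most
$$\varepsilon(Y)=C_1e^{-Y/12}+Ce^{-\lambda Y}+Ce^{-\beta(X-x)}.$$
The expected gain, truncated at $x$, is at least $px/2-C_2-(x+2Y+C_0)\varepsilon(Y)$. This exceeds $1$ for large $Y$. Fix such a $Y$, and then take $h_0$ and $W'$ as large as Lemma 4 requires.

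*Third case: $h<h_0$.* Take $S=\tau_{h_0+1}$. Since $L_2\ge0$, Lemma 3 with $w=h_0+1$ bounds the cost. The gain is at least $1$.

A large $Y_0\ge C_0+1$ now gives (8) in all three cases.

**Step 2: concatenating epochs.** Suppose $L_{m+1}(\theta_0)\ge H+W_0+W'+1$, and let $T$ be as in $(\mathrm C_{m+1})$. Divide time into epochs. We count only those that start before $T$, and run the last one to its end. Let $h_k$ be the value of $L_2$ at the start of epoch $k$.

- If $h_k<H+W_0$, the epoch is *low* and is given by Step 1.
- Otherwise it is *high* and is given by Lemma 2 with target $H$.

A high epoch has expected cost $O(e^{\beta H})$ and reaches $\tau_H$ with probability at least $3/4$. So the expected number of high epochs is at most $2$.

Let $\Phi_k=\exp\big(\beta\min(h_k,H+W_0+Y_0)\big)\le Ce^{\beta H}$. By (8) and Jensen's inequality, a low epoch multiplies $\Phi_k$ by at least $e^\beta$ in conditional expectation. Its expected cost is therefore at most a constant times the expected increase of $\Phi$. A high epoch decreases $\Phi$ by at most $Ce^{\beta H}$. Summing over epochs gives $\mathbb E\,\mathcal C(T)\le Ce^{\beta H}$.

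For small $\lambda'>0$, (8) implies that $e^{-\lambda'h_k}$ does not increase in conditional expectation over a low epoch. After a high epoch it is at most $Ce^{-\lambda'H}$. Optional stopping gives, for every $v$,
$$\Pr\big(\min_kh_k\le v\big)\le e^{\lambda'v}\big(e^{-\lambda'L_2(\theta_0)}+2Ce^{-\lambda'H}\big).$$
Within an epoch, $L_2\ge h_k-Y_0$. This proves $(\mathrm C_{m+1})$. ∎

### Trapping and accessibility

For a sink $\Sigma$, let $\Lambda(\theta)=L_2$ if the runner-up lies in $\Sigma$, and $\Lambda(\theta)=L_1$ otherwise. Decrease $\kappa$ so that $\kappa<\lambda$.

**Lemma 6** (Sinks trap). *There are $\Lambda_0,C$ with the following property. Suppose the leader of $\theta_0$ is in $\Sigma$, $L_1(\theta_0)\ge H$ and $0\le y\le H-\Lambda_0$. Then, with probability at least $1-Ce^{-\kappa y}$, the leader stays in $\Sigma$ and $\Lambda(\theta_t)>H-y$ for all $t$.*

*Proof.* We first bound the cost incurred while $L_2\in[k,k+1)$. Choose $y_0$ so that the second bound of Lemma 5 is at most $1/2$. From any visit to this interval, reaching $L_1\ge k+1+y_0$ has expected cost at most $Ce^{\beta k}$. After that, with probability at least $1/2$ there is no further visit. A first visit has probability at most $\min(1,Ce^{-\lambda(H-k)})$. Summing over $k$,
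$$\mathbb E\sum_te^{-(\kappa+\beta)L_2(\theta_t)}c(\theta_t)\le C\sum_{k\ge0}e^{-\kappa k}\min(1,e^{-\lambda(H-k)})\le Ce^{-\kappa H}.\tag{10}$$

Now suppose the leader is in $\Sigma$ and $\Lambda\ge\Lambda_0$, with $\Lambda_0$ large. We claim that the next leader is in $\Sigma$, and that the drift of $e^{-\kappa\Lambda}$ is at most $Ce^{-(\kappa+\beta)L_2}c(\theta)$.

- *If $L_2-L_1\le W_0$,* then $L_1>2B$, so the leader does not change. For a fixed leader $\Lambda$ is Lipschitz, because the runner-up changes only where $L_1=L_2$. The expected move of $\theta$ is at most $Ce^{-L_1}\le C'e^{-\beta L_2}c(\theta)$.
- *If $L_2-L_1>W_0$ and the runner-up is in $\Sigma$,* the top two profiles remain the same pair. So $\Lambda=L_2$ before and after the step, and Lemma 1 applies.
- *If $L_2-L_1>W_0$ and the runner-up is outside $\Sigma$,* the edge points to the leader, because $\Sigma$ is a sink. The leader does not change, $\Lambda=x_t$, and the drift is nonpositive by (7).

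Stop when $\Lambda\le H-y$. Then (10), optional stopping and Markov's inequality give the result. ∎

Call $\theta$ *$(H,w)$-balanced* if all its levels lie in $[H-w,H+w]$.

**Lemma 7** (Every edge can be followed). *For each $w$ there are $w',p'>0$ such that the following holds for all large $H$. If $\theta_0$ is $(H,w)$-balanced with leader $a$, and $a\to a'$, then with probability at least $p'$ the process visits an $(H,w')$-balanced state with leader $a'$.*

*Proof.* We use the notation of Appendix B, with $A$ the whole game. Let $e$ be the deviation leading to $a'$. Fix a large $k$ and then a small $\delta$.

With probability bounded below, the corner process makes exactly $k$ jumps by time $\delta$, all of type $e$ and with rewards at least $\epsilon_0$, while its flow contributes at most $1/2$. By Lemma 8 and compactness, for large $H$ the algorithm has probability bounded below of shifting its gaps by $-sv_e$, up to an error of $1$, for some $s\in[k\epsilon_0,kB]$.

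Such a shift leaves the coordinates $z$ of (13) bounded independently of $k$. So, for large $k$, the levels $L_2,\dots,L_D$ are within some $w_1=w_1(w)$ of $H$, while $L_1\le H+w+1-2k\epsilon_0$. Apply Lemma 2 with target $H-w_1-W_0$. For large $k$, parts (b) and (c) give the required state with conditional probability at least $1/2$. ∎

### Proof of Theorem 1

Start from any $\theta_0$ and take $H\ge L_D(\theta_0)$. By Lemmas 1 and 5, the expected variation of $L_D\vee H$ up to $\tau_H$ is at most a constant. So there is a fixed $w$ such that $\theta_{\tau_H}$ is $(H,w)$-balanced with probability at least $1/2$. Iterating Lemma 7 along simple paths gives $p_*,w_*>0$ such that, for all large $H$:

$(\ast)$ From an $(H,w)$-balanced state, any given profile reachable from its leader becomes the leader, with $L_1\ge H-w_*$, with probability at least $p_*$.

**First part: a sink is selected.** Let $\mathcal E$ be the event that the leader eventually stays in one sink. Some sink is reachable from every profile. By $(\ast)$ and Lemma 6, $\Pr_\theta(\mathcal E)\ge p_*/4$ for every $\theta$. Hence $\Pr(\mathcal E\mid\theta_0,\dots,\theta_t)\ge p_*/4$ for all $t$. Lévy's zero–one law gives $\Pr(\mathcal E)=1$. Call the selected sink $\Sigma$.

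**Second part: claim (a).** The times $\tau_H$ are finite and tend to infinity. Apply Lemma 6 at $\tau_H$ with $y=\varepsilon H$, for each sink and each large integer $H$. By the Borel–Cantelli lemma, almost surely, for every $\varepsilon\in(0,1)$ and all large integers $H$,
$$\Lambda(\theta_t)\ge(1-\varepsilon)H\quad\text{for all }t\ge\tau_H.\tag{11}$$
By (5), the profiles other than the leader and runner-up have total probability at most $Ce^{-\Lambda/2}$. A runner-up outside $\Sigma$ has probability at most $e^{-\Lambda}$. This proves (a).

**Third part: claim (b).** Fix a sink, a profile $a$ in it, and integers $t_0,H_0$. Consider the event that for all $t\ge t_0$ the leader lies in this sink, but never equals $a$ with $L_1\ge H_0$. By $(\ast)$ and strong connectivity, its conditional probability at any time $t\ge t_0$ is at most $1-p_*/2$. By Lévy's law it is a null event. A countable union proves (b).

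**Fourth part: every sink is possible.** Fix $a$ in a given sink. For any $n$, with positive probability $a$ is drawn $n$ times in a row and every unit collects reward at least $\epsilon_0n$, provided $n$ is large; this follows as in Lemma 3, since the probability of $a$ is bounded below over $n$ rounds. During these rounds no difference $\theta^j(a^j)-\theta^j(b)$ decreases, and one that is below $H$ grows by at least $R_t^j/(1+e^H)$. So for large $n$ the leader becomes $a$ with $L_1\ge H$. For large $H$, Lemma 6 traps the process with probability at least $1/2$. ∎

## B Supporting Results: The Conserved Volume

### The corner process

Fix a subgame $A=\prod_jA_j$, where the $A_j$ are nonempty sets of actions and $m=\sum_j(|A_j|-1)\ge2$. A *deviation* from $a\in A$ is a pair $e=(j,b)$ with $b\in A_j\setminus\{a^j\}$. It leads to an adjacent profile $a^e$.

Let $\mathcal Y$ be the set of pairs $y=(a,g)$, where $a\in A$ and $g\in\mathbb R^m$ is indexed by the deviations from $a$. Define levels $L_1\le\dots\le L_m$ on $\mathcal Y$ by the first expression in (2), applied to the sorted coordinates of each unit. Inequalities (4) and (5) remain valid.

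We write $(\theta_n,h_n)\to(a,g)$ if $h_n\to\infty$ and
$$\theta^j_n(a^j)-\theta^j_n(b)-h_n\to\begin{cases}g_{(j,b)},&b\in A_j\setminus\{a^j\},\\+\infty,&b\notin A_j.\end{cases}$$
Adding $h$ to all gaps adds $h$ to all levels. So in this case $L_k(\theta_n)-h_n\to L_k(y)$ for $k\le m$.

For a deviation $e$ at unit $j$, define:

- the vector $v_e$, equal to $2$ at $e$, to $1$ at the other deviations of unit $j$, and to $0$ elsewhere;
- the number $r_e=\bar R^j(a,a)$;
- the random variable $R_e$, distributed as $R^j$ when the policy is $a$ and the drawn profile is $a^e$.

The *corner process* $G$ keeps $a$ fixed. It follows the flow $\Psi$ of the vector field $F(g)=\sum_er_ee^{-g_e}v_e$, and it jumps by $-R_ev_e$ at rate $e^{-g_e}$. Levels do not decrease along the flow. We enlarge $C_0$ so that it also bounds the change of a level in a jump.

**Lemma 8.** *Let $(\theta_n,h_n)\to y=(a,g)$, and fix $\delta>0$ and $k\ge1$. Run the algorithm from $\theta_n$ for $\lfloor\delta e^{h_n}\rfloor$ rounds, or through the $k$-th draw different from $a$ if that comes first. Run $G$ from $y$ until time $\delta$ or its $k$-th jump. The runs can be coupled so that, with probability tending to one, they see the same deviations with the same rewards, and the terminal states converge in probability in the sense above.*

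*Proof.* Consider the auxiliary run in which $a$ is always drawn. By (1) and (P1), its recentered gaps have increments of size $O(e^{-h_n})$, with conditional mean $e^{-h_n}(F(g)+o(1))$. Doob's inequality and Gronwall's lemma give uniform convergence in probability to the flow, on the time scale $e^{h_n}$.

The algorithm follows this run until its first other draw. Given the auxiliary run, $a^e$ has hazard $e^{-h_n}(e^{-g_e}+o(1))$ per round, and all remaining profiles have total hazard $o(e^{-h_n})$. So the time and type of the first deviation converge in law.

By (P1), the law of its reward converges in total variation. By (1), it changes the gaps by $-R_ev_e+o(1)$. Gaps of actions outside $A$ decrease by at most $2B$. Repeat this argument $k$ times. ∎

### The volume

Put
$$\rho_0(g)=\exp\Big(\sum_j\frac2{|A_j|}\sum_bg_{(j,b)}\Big),\qquad\rho(a,g)=\omega(a)\rho_0(g).$$
Adding $v_e$ increases both $\log\rho$ and $g_e$ by $2$. Therefore
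$$w_e:=\rho\,e^{-g_e}\ \text{ is constant in the direction }v_e.\tag{12}$$

For a deviation $e$, use the coordinates
$$g=z+\tfrac x2v_e,\qquad z_e=0,\tag{13}$$
so that $x=g_e$ and $w_e\,dg=\omega(a)\rho_0(z)\,dz\,dx$. When $x$ is the smallest gap, (2) shows that $L_2,\dots,L_m$ are functions of $z$ alone, and they are bounded exactly when $z$ is bounded.

The two ends of an edge share the coordinates $z$ and these functions. Indeed, up to recentering, $z$ records the gaps of the other units, together with the distance of each third action below the average logit of the two competing actions.

Let $q=e^{-(L_1+L_2)/2}$. For $X\ge1$ and $v\le X$, we claim
$$\int_{L_2\le v,\ L_m\le X}q\,\rho\,dy\le Ce^{DX}\big(e^{v/3}+e^v\big).\tag{14}$$
Inverting (2) shows that $\log\rho_0$ is the sum, over units and ranks $k\ge2$, of $2\ell_k/(k(k-1))$. On each region where the ordering is fixed, the levels are linear coordinates and $q\rho_0=\exp\sum_kc_kL_k$. The level $L_1$ has rank $2$, and $L_2$ has rank $2$ or $3$. Hence $c_1=\frac12$, $c_1+c_2\in\{1,\frac13\}$, and $c_k\in(0,1]$ for $k\ge3$. Integrating first over $L_1\le L_2$ proves (14).

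### The collapse probability

Following the method of relaxed limits [2], define
$$u(y)=\sup\Big\{\limsup_nU_{h_n}(\theta_n):(\theta_n,h_n)\to y\Big\}.$$
A diagonal argument shows that $u$ is upper semicontinuous. Also $0\le u\le1$, and $u=0$ where $L_m>X$.

**Lemma 9.** *For every compact $\mathcal K\subset\mathcal Y$ and all $X,Y\ge1$,*
$$\int_{\mathcal K}u\,dy\le C_{\mathcal K}\,e^{DX-Y/6}.$$

Volume preservation has been used to rule out stable mixed equilibria in regularized learning [8]. Here we combine it with an energy estimate of Caccioppoli type.

*Proof.* **Step 1: a mean value inequality.** For a finite stopping time $\sigma$, the Markov property gives
$$U_h(\theta)\le\mathbb E_\theta U_h(\theta_\sigma)+\Pr\nolimits_\theta(L_2\le h-Y\text{ before }\sigma).\tag{15}$$
Suppose $L_2(y)>-Y$. Then (6), (15), Lemma 8 and the reverse Fatou lemma give
$$u(y)\le\mathbb E_y\,u(G_\sigma)\tag{16}$$
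when $\sigma$ is the minimum of a constant and the first jump time. Iterating over jumps and using bounded convergence extends (16) to every finite stopping time that is preceded by finitely many jumps and before which $L_2>-Y$.

**Step 2: the energy inequality.** Define
$$\Gamma(y)=\sum_ee^{-g_e}\,\mathbb E\big(u(y-R_ev_e)-u(y)\big)^2,$$
$$\mathcal G^*\varphi(y)=\sum_ee^{-g_e}\big[-r_e\partial_{v_e}\varphi(y)+\mathbb E\varphi(y+R_ev_e)-\varphi(y)\big].$$
We claim that every Lipschitz $\varphi\ge0$ with compact support in $\{L_2>-Y\}$ satisfies
$$\int\varphi\,\Gamma\rho\,dy\le\int u^2\,(\mathcal G^*\varphi)\,\rho\,dy.\tag{17}$$

Let $\sigma$ be the minimum of $\delta$ and the first jump time, and let $\zeta=u(G_\sigma)-u(\Psi_\delta y)$. This variable vanishes unless a jump occurs, so $(\mathbb E\zeta)^2=O(\delta^2)$. Squaring (16) gives
$$\mathbb E\zeta^2\le\big[u(\Psi_\delta y)^2-u(y)^2\big]+\mathbb E\big[u(G_\sigma)^2-u(\Psi_\delta y)^2\big]+O(\delta^2).$$
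A first jump of type $e$ at time $t\le\delta$ has density $e^{-g_e}+O(\delta)$ and lands at $\Psi_ty-R_ev_e$.

For smooth $\varphi$, multiply by $\varphi\rho/\delta$, integrate, and let $\delta\to0$. Since $u$ is bounded and measurable, $u(\Psi_ty-v)\to u(y-v)$ in $L^1_{\rm loc}$, uniformly for bounded $v$. So the left side tends to $\int\varphi\Gamma\rho$. The two terms on the right tend to
$$-\int u^2\operatorname{div}(\varphi\rho F)\qquad\text{and}\qquad\sum_e\int\varphi\,w_e\,\mathbb E\big[u(y-R_ev_e)^2-u(y)^2\big].$$
By (12), their sum is the right side of (17). Mollification extends (17) to Lipschitz $\varphi$.

**Step 3: the test function.** Let $\psi$ be the product of two piecewise linear cutoffs:

- one rises from $0$ to $1$ as $L_2$ goes from $-Y+1$ to $-Y+2$;
- the other falls from $1$ to $0$ as $L_m$ goes from $X+2C_0$ to $X+2C_0+1$.

The second cutoff affects neither side of (17), because $u=0$ where $L_m>X$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi_M(x)=\chi(x/M)$ and $\varphi=\psi\,\chi_M(L_1)$. We will let $M\to\infty$.

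At a point with $L_m\le X$, let $e$ be the deviation with the smallest gap. By (5), every other term of $\mathcal G^*\varphi$ is at most
$$Cq\,\mathbb I\{L_2\le-Y+C\text{ or }L_1\le-M+C\}.$$
The same bound holds for the term of $e$ if $L_2-L_1\le2C_0+1$. By (14) and dominated convergence, all these terms together contribute at most $Ce^{DX-Y/3}+o(1)$.

In the remaining case, $\psi$ is constant along the relevant segment in direction $v_e$. By Taylor's theorem, the term of $e$ is
$$\psi\,e^{-x}\Big[2(\mathbb ER_e-r_e)\chi_M'(x)+O(M^{-2})\,\mathbb I\{-2M-2B\le x\le-M\}\Big].$$
As a function of $z$, $\psi$ has compact support $\mathcal Z$. So the error integrates to $O(1/M)$.

Now pair the two ends of each edge $a^-\to a^+$ in $A$, and write $u^\pm(z,x)$ for $u$ at these ends. The coefficient $\mathbb ER_e-r_e$ equals $\Delta(a^-)$ at $a^-$ and $-\Delta(a^+)$ at $a^+$. By (P3), $\omega(a^-)\Delta(a^-)=\omega(a^+)\Delta(a^+)$. So the pair contributes a fixed positive multiple of
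$$I_M=\iint\nu_M\big[(u^-)^2-(u^+)^2\big]\,dz\,dx,\qquad\nu_M(z,x)=\psi(z)\rho_0(z)\chi_M'(x).$$

**Step 4: $\limsup_MI_M\le0$.** Constants in this step may depend on $X$ and $Y$. Let
$$b(z)=\limsup_{z'\to z,\ x\to-\infty}u^-(z',x).$$
Since $\chi_M'$ is a probability density supported on $[-2M,-M]$, the reverse Fatou lemma gives
$$\limsup_M\iint\nu_M(u^-)^2\le\int\psi\rho_0\,b^2\,dz.\tag{18}$$

We first cross the edge. For every small $\varepsilon>0$, all sufficiently negative $x'$ and all $z\in\mathcal Z$, we claim
$$b(z)\le\sup_{|z'-z|\le\varepsilon}u^+(z',x')+\varepsilon.\tag{19}$$
Let $(\theta_n,h_n)$ converge to the point $(z'',x)$ at $a^-$, where $|z''-z|\le\varepsilon/2$ and $x<x'$. Apply Lemma 2 with $H=h_n+x'$.

By part (b), if $x'$ is negative enough then, except with probability $\varepsilon$, the coordinates $z$ move by at most $\varepsilon/2$, the level $L_2$ stays above $h_n-Y$, and $T=\tau_H$. On the same event, the recentered gaps outside $A$ at time $T$ still tend to infinity. By part (c), the exit is at $a^+$ except with probability $e^{-\kappa(x'-x)}$. By (1), an upward step of $x_t$ near $H$ has size $O(e^{-H})$, so the overshoot vanishes. Apply (15), let $n\to\infty$, and then let $x\to-\infty$. This proves (19).

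Next we follow the corner process at $a^+$ from $(z,x-s)$, where $x\in[-2M-1,-M+1]$ and $s$ is large. Let $e$ be the deviation leading back to $a^-$, and use the clock $d\tau=e^{-g_e}dt$. Until some other deviation jumps,
$$G=\hat y(\tau)+\tfrac12(\xi(\tau)-s)v_e,\qquad\hat y(0)=(z,x),\qquad\frac{d\hat y}{d\tau}=\sum_{f\ne e}r_f\,e^{g_e-g_f}v_f,$$
where the gaps on the right are those of $G$. Here $\xi$ is a Lévy process with drift $2r_e$ and jumps $-2R_e$ at rate $1$. It has mean $2\Delta(a^+)>0$ and no upward jumps, so it hits $s$ exactly at a finite first passage time $\tau_s$.

The process $\xi$ is transient, so its expected time in any unit interval is bounded by a constant. Hence $\int_0^{\tau_s}e^{(\xi-s)/2}d\tau$ has bounded expectation, uniformly in $s$. Put $\delta_M=e^{-M/4}$, and let $\mathcal B$ be the event that this integral is at most $1/\delta_M$. Then $\Pr(\mathcal B^c)\le C\delta_M$.

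Let $z$ range over a fixed box containing a neighborhood of $\mathcal Z$. While $\hat y$ stays within $1$ of its start, the rates $e^{g_e-g_f}$ and their derivatives in $\hat y$ are at most $Ce^{(\xi-s-M)/2}$. For large $M$, Gronwall's lemma gives two conclusions on $\mathcal B$:

- the map $\Theta_\xi:(z,x)\mapsto\hat y(\tau_s)$ is within $C\delta_M$ of the identity in $C^1$;
- given $\xi$, another deviation jumps before $\tau_s$ with probability at most $C\delta_M$.

Apply (16), stopping at $\tau_s$, at a jump of another deviation, or when the running integral exceeds $1/\delta_M$. Let $u^+_{2\varepsilon}$ denote the supremum of $u^+$ over closed balls of radius $2\varepsilon$. Combining with (19) for large $s$, and using Jensen's inequality, we get
$$b(z)^2\le\mathbb E\big[u^+_{2\varepsilon}(\Theta_\xi(z,x))^2;\mathcal B\big]+C(\delta_M+\varepsilon).$$

Integrate against $\nu_M$ and change variables through $\Theta_\xi$. This map is injective with Jacobian $1+O(\delta_M)$. The weight $\nu_M$ has supremum and Lipschitz constant $O(1/M)$, on a support of volume $O(M)$. So the change of variables costs $O(\delta_M)$. Finally, $u^+_{2\varepsilon}\downarrow u^+$ as $\varepsilon\downarrow0$, by upper semicontinuity. Thus
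$$\int\psi\rho_0\,b^2\,dz\le\iint\nu_M(u^+)^2+C\delta_M.$$
Together with (18), this completes Step 4.

Letting $M\to\infty$ in (17) now gives, with $C$ independent of $X$ and $Y$,
$$\int_{L_2\ge-Y+2}\Gamma\rho\,dy\le Ce^{DX-Y/3}.\tag{20}$$

**Step 5: from energy to size.** We may assume that $L_1\ge-Y+2$ on $\mathcal K$, since for bounded $Y$ the lemma is trivial. We may also assume that all points of $\mathcal K$ have the same profile.

Fix a deviation $e$ and independent copies $R_1,R_2,\dots$ of $R_e$. Put $y_l=y+(R_1+\dots+R_l)v_e$ and $n=\lceil C_{\mathcal K}X\rceil$. For large $C_{\mathcal K}$, with probability at least $1/2$ we have $L_m(y_n)>X$, and so $u(y_n)=0$. By Cauchy–Schwarz,
$$u(y)^2\le2n\sum_{l=1}^n\mathbb E\big(u(y_l)-u(y_l-R_lv_e)\big)^2.$$
Integrate over $\mathcal K$ against $w_e$. Every $y_l$ has $L_1\ge-Y+2$. So, by (12), each summand integrates to at most the left side of (20). Hence $\int_{\mathcal K}u^2\le C_{\mathcal K}X^2e^{DX-Y/3}$. Another application of Cauchy–Schwarz finishes the proof. ∎

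### Spreading the starting point

**Lemma 10.** *For each $w$ there are $\delta\in(0,1)$, $p,C>0$ and a compact $\mathcal K$ with the following property. Start $G$ from $(a,g)$ with $g\in[-w,w]^m$. Let $E$ be the event that by time $\delta$ it jumps exactly $m$ times, once for each deviation in a fixed order, with all rewards at least $\epsilon_0$. Then $\Pr(E)\ge2p$, and the law of $G_\delta$ restricted to $E$ has density at most $C\,\mathbb I_{\mathcal K}$.*

*Proof.* On $E$, the rewards and the ordered jump times have a joint density that is bounded above and below, with respect to the reward laws times Lebesgue measure. This gives $p$ and $\mathcal K$.

Fix the rewards, and let $y_l$ be the point reached by the first $l$ jumps with no flow between them. The derivative of $G_\delta$ in the $l$-th jump time is $F(y_{l-1})-F(y_l)+O(\delta)$. It suffices to show that the vectors $F(y_{l-1})-F(y_l)$ are linearly independent. Then, by compactness and for small $\delta$, the map from jump times to $G_\delta$ is injective with Jacobian bounded below.

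The matrix of these vectors is block diagonal by unit. In a unit with $k$ deviations, $F$ is a positive multiple of $I+\mathbf 1\mathbf 1^\top$ applied to the vector of rates $(e^{-g_f})_f$. Let $\lambda_f>1$ be the exponential of the reward of this unit's $f$-th jump, and put $\Pi_l=\lambda_1\cdots\lambda_l$. After $l$ jumps, the rates divided by their initial values form the vector
$$q_l=\Pi_l\,(\lambda_1,\dots,\lambda_l,1,\dots,1).$$
So we need $q_0,\dots,q_k$ to be affinely independent.

Suppose $\sum_l\alpha_lq_l=0$ and $\sum_l\alpha_l=0$. Put $s_f=\sum_{l\ge f}\alpha_l\Pi_l$. Coordinate $f$ of the first equation reads $s_0+(\lambda_f-1)s_f=0$. Therefore
$$0=\sum_l\alpha_l=s_0+\sum_{f=1}^k\frac{(1-\lambda_f)s_f}{\Pi_f}=s_0\Big(1+\sum_{f=1}^k\Pi_f^{-1}\Big).$$
Hence every $s_f$ vanishes, and so does every $\alpha_l$. ∎

### Proof of Lemma 4

Let $A$ consist of the leading actions and the actions carrying the $m$ lowest levels. By (4), the recentered gaps in $A$ lie in $[-w,w]$. Take $\delta$ and $p$ from Lemma 10, uniformly over the finitely many subgames.

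Stop after $\lfloor\delta e^h\rfloor$ rounds, or after the $(m+1)$-th draw different from the leader, whichever comes first. Call this time $\sigma$. Let $E$ be the event that the deviations and rewards seen are as in Lemma 10. By (6), $L_1\ge h-w-(m+1)C_0$ up to $\sigma$.

Take any sequence of initial states along which $h\to\infty$ and $L_{m+1}-h\to\infty$. By (4), some subsequence has a fixed $A$ and converges in $\mathcal Y$. Along it, Lemmas 8–10 give $\liminf\Pr(E)\ge2p$ and
$$\limsup\mathbb E[U_h(\theta_\sigma);E]\le\mathbb E[u(G_\delta);E]\le C\int_{\mathcal K}u\,dy\le C'e^{DX-Y/6}.$$
Here $C'$ does not depend on $X$ or $Y$. The sequence was arbitrary, so the lemma holds with $C_1=\max(2C',\,w+(m+1)C_0)$. ∎

## C Rate of Convergence

### Proof of Theorem 2

**(a)** Before $\tau_H$ we have $c(\theta_t)\ge e^{-(1-\beta)H}$, so Lemma 5 gives $\mathbb E\tau_H\le Ce^H$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\tau_H\le e^{(1+\varepsilon)H}$ for all large integers $H$. Together with (11), this yields
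$$\liminf_{t\to\infty}\frac{\Lambda(\theta_t)}{\log t}\ge1.$$
The proof of Theorem 1 showed that eventually $1-\pi_t(\Sigma)\le Ce^{-\Lambda/2}$. If $\Sigma=\{a^*\}$, then eventually $\Lambda=L_1$ and $1-\pi_t(a^*)\le De^{-L_1}$.

**(b)** Let $T\ge3$ and $H=\log T$. The rounds before $T$ with $L_1\ge H-1$ cost at most $CT^\beta$.

Every other round lies in an excursion that starts with $L_1<H-1$ and ends when $L_1\ge H$. By Lemma 5, each excursion has conditional expected cost at most $CT^\beta$. Between two excursions, $L_1\vee(H-1)$ varies by at least $1$. By Lemma 1, its expected variation per round is at most $Ce^{-H}$. So the expected number of excursions starting before $T$ is bounded, and $\mathbb E\,\mathcal C(T)\le CT^\beta$.

Since $1-\max_a\pi_t(a)\le De^{-L_1}$, this proves (b) for $\alpha=1-\beta$, and $\beta\in(0,1/K]$ was arbitrary. Smaller values of $\alpha$ follow by Jensen's inequality. ∎
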